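# Lossless Abstraction of ReLU Networks with Logarithmically Many Branching Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete verifiers for ReLU networks branch on neurons, and abstraction tries to leave them fewer neurons to branch on. Existing abstractions pay for this with precision. We show that the number of branching neurons can be made logarithmic in the network's width with no loss of precision. Our starting point is the classification of neurons as `inc` or `dec`, due to Elboher, Gottschlich and Katz. Only `inc` neurons require case splits. We prove that every network with $d$ inputs and $L$ hidden layers of width $n$ can be converted, deterministically and in polynomial time, into an exactly equivalent network with $\mathrm{poly}(d)\cdot L\log n$ `inc` neurons. No bound on the weights, the inputs or the safety margin is assumed. Some networks require $\Omega(dL\log(n/d))$ such neurons, so the dependence on width and depth is optimal. In fixed dimension we also determine the optimum for every individual function: the number of `inc` neurons needed for a function and its negation is proportional to the logarithm of its number of affine pieces.

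## 1 Introduction

Neural networks are used as controllers in systems where errors are costly, and this has created a demand for formal guarantees about them. Complete verifiers for ReLU networks combine linear programming with case splitting [14, 15]. Each neuron that must be split can double the work.

Abstraction addresses this by changing the network before it is verified. Elboher, Gottschlich and Katz [6] first rewrite the network so that every hidden neuron is `inc` (raising its value can only raise the output) or `dec` (raising it can only lower the output). They then merge neurons of the same kind. Merging to saturation leaves at most two `inc` neurons per layer. The result only bounds the original from above, however, and refinement may have to undo every merge. This leaves a basic question: *how few branching neurons can a network have if it must remain precise enough for every property?*

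In this paper we answer the question up to a factor that depends only on the input dimension. The two kinds of neurons have very different costs. A `dec` neuron is handled exactly by two linear inequalities, so only the `inc` neurons contribute to the exponent. We show that almost all of a wide network's work can be moved into `dec` neurons. For a fixed number of inputs, $O(\log n)$ `inc` neurons per original layer reproduce the network exactly, and in general this many are needed.

The result is a real-valued counterpart of two classical theorems. Markov showed that logarithmically many negations suffice for any Boolean circuit [19], and Fischer showed that this costs only a polynomial increase in size [7]. Here the scarce resource is the maximum operation, while minima and sums are free.

Our construction uses `dec` neurons to run an arbitrary Boolean computation. That computation chooses a few linear tests, and infers the phases of all the original neurons from their outcomes. Only the tests, and a little bookkeeping, need `inc` neurons. The main difficulty is exactness. Tests are discontinuous, networks are continuous, and arbitrarily many neurons may change phase at the same point. We overcome this by examining the input one order of magnitude at a time, and by running several copies of the computation. No copy ever overestimates the output, and at every input at least one copy is exact.

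Our contributions are: (i) a polynomial-time lossless transformation that leaves logarithmically many `inc` neurons (Theorem 1); (ii) a characterization of the optimal number for every piecewise-linear function in fixed dimension (Theorem 2); and (iii) lower bounds in terms of width, depth and dimension (Theorem 3).

These are results about representation. The total number of neurons grows polynomially, and we do not improve on the worst-case time of enumerating a network's linear regions.

Section 2 provides background, and Section 3 states the main theorem. Section 4 shows how to evaluate a network with few tests, and Section 5 turns this procedure into a network. Section 6 proves optimality. Related work appears in Section 7, and Section 8 concludes.

## 2 Background

### 2.1 Neural Networks

Let $\sigma(z)=\max(z,0)$. A network $N$ has $d\ge1$ inputs, hidden layers of sizes $n_1,\dots,n_L$, and one output. Each hidden neuron $v$ has a *pre-activation* $z_v$, which is an affine function of the inputs and of neurons in earlier layers. Its value is $\sigma(z_v)$. The output is an affine function of the inputs and hidden neurons. Edges may thus skip layers.

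Weights are rational, and "polynomial" refers to the bit length of $N$. The *sign* of $v$ at an input is the sign of $z_v$, an element of $\{-,0,+\}$. We write $D=d+1$, and logarithms are to base 2 unless indicated.

### 2.2 Neural Network Verification

A verification query asks whether some $x$ in a given polyhedron satisfies $N(x)>\theta$.

We use the classification of [6], with weak inequalities. Fix a hidden layer. Assign arbitrary real values to the inputs, assign arbitrary nonnegative values to the hidden neurons up to and including this layer, and evaluate the later layers. A neuron of the layer is `inc` if the output is always nondecreasing in its value, and `dec` if the output is always nonincreasing in it.

A network is *classified* if each hidden neuron carries one valid label. The preprocessing of [6] classifies any network by duplicating neurons, and in general leaves a linear number of them `inc`.

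The following observation, which extends the linear programming formulation of input-convex networks [1], explains why we count `inc` neurons. A *phase pattern* $\phi$ declares each `inc` neuron active ($v=z_v\ge0$) or inactive ($v=0\ge z_v$). Let $H_\phi$ be the set of pairs $(x,\eta)$ for which some assignment to the hidden neurons satisfies:

- the constraints of $\phi$;
- $v\ge0$ and $v\ge z_v$ for every `dec` neuron $v$;
- $\eta\le$ the output.

Each $H_\phi$ is a polyhedron.

**Lemma 1.** *If $N$ is classified, then $\bigcup_\phi H_\phi=\{(x,\eta):\eta\le N(x)\}$. Hence, if $N$ has $k$ `inc` neurons, every verification query is decided by $2^k$ linear programs of polynomial size.*

*Proof.* If $\phi$ holds in the true evaluation at $x$, then $H_\phi$ contains $(x,\eta)$ for all $\eta\le N(x)$.

Conversely, take an assignment witnessing $(x,\eta)\in H_\phi$, and visit the layers from last to first. In each layer, reset every neuron to $\sigma(z_v)$ and re-evaluate the later layers. The reset changes only `dec` neurons and lowers them, so the output does not decrease. At the end the output is $N(x)$. ∎

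## 3 Lossless Abstraction

It is convenient to describe classified networks as circuits. A *min–max circuit* is a sequence of *signals*, the last of which is its output. Each signal is one of the following:

- an affine function of $x$;
- a linear combination of earlier signals with nonnegative coefficients;
- the minimum or the maximum of two earlier signals.

Signals cannot be negated, so every operation is monotone.

**Lemma 2.** *A min–max circuit with $k$ max gates can be converted in polynomial time into an equivalent classified network with $k$ `inc` neurons.*

*Proof.* Give each min or max gate its own layer, using
$$\max(a,b)=b+\sigma(a-b),\qquad \min(a,b)=b-\sigma(b-a).$$
Raising the neuron of a max gate raises that gate's signal, and raising the neuron of a min gate lowers it. Earlier signals are unaffected, and later signals respond monotonically. ∎

On a bounded input box, skip edges can be avoided. Choose $M$ above all signal values, and carry each signal $a$ through a layer as $M-\sigma(M-a)$. Let gates read only signals that were carried through the preceding layer. All the added neurons are `dec`.

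As a small example, consider $|x-1|+|x|+|x+1|$. Its natural network has three `inc` neurons. With $u=\max(x,-x)$ it equals $u+2\max(u,1)$, which needs only two. This saving comes from symmetry. Our main theorem gives an exponential saving with no such structure.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given a network $N$, outputs a min–max circuit that equals $N$ on all of $\mathbb R^d$ and has*
$$O\Big(D^5\log D\cdot\sum_{\ell=1}^{L}\log(2n_\ell)\Big)$$
*max gates. Consequently, $N$ is equivalent to a classified network of polynomial size with this many `inc` neurons.*

The proof occupies the next two sections. We first normalize $N$. Treat the biases as weights of an extra input, which will be set to 1 at the end. If $Q$ is a common denominator of the weights, scale layer $\ell$ by $Q^\ell$ and the output by $Q^{L+1}$. We may therefore assume that $N$ has inputs in $\mathbb R^D$, integer weights and no biases.

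## 4 Evaluating a Network with Few Tests

### 4.1 Finding the Signs

Suppose that a point $u$ is hidden, and that a *test* reveals the sign of $g\cdot u$ for an integer vector $g$ of our choice. We wish to learn the signs of all neurons at $u$.

We follow the approach of [11, 12] to point location. After a suitable change of coordinates [8], many hyperplanes are far from $u$, so a rough estimate of $u$ decides them. We give a full proof because we need a deterministic version with polynomial bit complexity.

**Lemma 3.** *Consider an integer network without biases, with at most $D$ inputs and layer sizes at most $n_1,\dots,n_L$. A deterministic polynomial-time algorithm finds the signs of all its neurons at a hidden point using at most*
$$q=O\Big(D^2\log D\cdot\sum_\ell\log(2n_\ell)\Big)$$
*tests.*

*Proof.* We proceed layer by layer. Once the earlier signs are known, each pre-activation of the current layer equals $a\cdot u$ for a known integer vector $a$. Discard the zero vectors, and let $m$ vectors be undecided. If $m\le D$, test them directly. Otherwise we describe a round of $O(D\log D)$ tests that decides at least $m/(32D)$ of them. Then $O(D\log 2n_\ell)$ rounds finish the layer.

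*Choosing a subspace.* Put $T=\lceil m/D\rceil-1\ge m/(2D)$. Edmonds' theorem [5] states that a family of vectors can be split into $T$ independent sets exactly when every subfamily $C$ satisfies $|C|\le T\operatorname{rank}(C)$. Such a split can be found, or ruled out, in polynomial time.

Our family cannot be split, since $m>TD$. Find an inclusion-minimal subfamily $C$ that cannot be split. Then $|C|>T\operatorname{rank}(C)$, and $C$ minus one vector splits into $T$ independent sets. By counting, each of these is a basis of $V=\operatorname{span}C$. Let $S$ be their union.

Project $V$ bijectively onto $h=\dim V$ of the coordinates, writing $\bar a$ for the image of $a$. There is a rational matrix $E$ with $a\cdot u=\bar a\cdot Eu$ for all $a\in V$. Tests on $Eu$ are tests on $u$, after clearing denominators. We may thus assume that $V=\mathbb R^h$.

*Balancing.* Give each $a\in S$ a weight $\rho_a$, initially 1, and let
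$$M=\sum_{a\in S}\rho_a aa^\top,\qquad \tau_a=\rho_a a^\top M^{-1}a .$$
Note that $\sum_a\tau_a=h$. While some $\tau_a$ exceeds $2/T$, halve $\rho_a$.

A halving multiplies $\det M$ by $1-\tau_a/2<1-1/T$. It therefore multiplies
$$\Psi=(\det M)^T\Big/\prod_a\rho_a$$
by at most $2/e$. For each of the $T$ bases, $\det M$ is at least the product of the weights in that basis, because the vectors are integral. Hence $\Psi\ge1$ always. Since $\log\Psi$ is initially polynomial, the loop ends after polynomially many steps.

Now compute a rational matrix $A$ with $M\preceq A^\top A\preceq4M$. To do so, take the $LDL^\top$ factorization of $M$ and round the square roots of the pivots up to powers of two. Put $\omega=Au$ and $\hat a=A^{-\top}a$, so that $a\cdot u=\hat a\cdot\omega$.

*Testing.* Test the coordinates of $\omega$. If all are zero, then every vector of $S$ is decided. Otherwise, find a coordinate of largest absolute value using $h-1$ comparisons. Binary search against that coordinate yields a rational vector $\tilde\omega$ with
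$$\big\|\tilde\omega-\omega/\|\omega\|_\infty\big\|_\infty\le 1/(6D).$$
This takes $O(D\log D)$ tests. It decides every $a$ with $|\hat a\cdot\tilde\omega|>\|\hat a\|_1/(6D)$.

To count these vectors, let $\kappa_a$ be the cosine of the angle between $\hat a$ and $\omega$. Since $\rho_a\|\hat a\|_2^2\le\tau_a$,
$$\tfrac14\|\omega\|_2^2\le u^\top Mu=\sum_a\rho_a(\hat a\cdot\omega)^2\le\|\omega\|_2^2\sum_a\tau_a\kappa_a^2 .$$
The terms with $\kappa_a^2<1/(8D)$ contribute at most $1/8$ to the last sum, and each other term contributes at most $2/T$. So at least $T/16$ vectors have $\kappa_a^2\ge1/(8D)$. Each of them satisfies
$$|\hat a\cdot\omega|/\|\omega\|_\infty\ge\|\hat a\|_2/\sqrt{8D}>\|\hat a\|_1/(3D),$$
and is therefore decided.

Every round starts from the original vectors, so bit lengths do not accumulate. ∎

### 4.2 Residual Networks

A continuous computation cannot distinguish a tiny number from zero. It will therefore learn the signs at a point near $x$, where some neurons may have sign 0. These neurons form a residual network of lower dimension, which we examine next, at a finer scale.

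For example, take $\sigma(x_1)+\sigma(x_2)+\sigma(x_3)+\sigma(x_2-x_3)$ at $x=(1,3\varepsilon,\varepsilon)$, with $\varepsilon$ tiny. At scale 1 the input looks like $(1,0,0)$, and only the first neuron is decided. The others depend only on $(x_2,x_3)$, and are decided at scale $\varepsilon$.

Formally, a *partial pattern* $s$ assigns $+$ or $-$ to some of the neurons, and leaves the others *open*. It *agrees with* $x$ if the assigned signs are the true signs at $x$. Substitute $v=z_v$ for the neurons marked $+$, and $v=0$ for those marked $-$. The open neurons and the output then take the form
$$z_v=a_v(s)\cdot x+\sum_{v'\text{ open}}w_{vv'}v',\qquad \text{output}=c(s)\cdot x+\sum_{v\text{ open}}w_vv, \tag{1}$$
with integer coefficients.

Let $\Lambda(s)$ be the lattice generated by the vectors $a_v(s)$, and let $r(s)$ be its rank. Let $B(s)$ be a matrix whose $r(s)$ rows are a basis of $\Lambda(s)$. Such a basis is computable in polynomial time [13].

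Each $a_v(s)\cdot x$ is an integer linear form in $y=B(s)x$. Dropping the term $c(s)\cdot x$ from (1) therefore gives an integer network $N_s$ on $\mathbb R^{r(s)}$, without biases. If $s$ agrees with $x$, then
$$N(x)=c(s)\cdot x+N_s(B(s)x), \tag{2}$$
and the open neurons have the same pre-activations on both sides.

**Lemma 4.** *Let $u\in\mathbb R^{r(s)}$, and let $s'$ extend $s$ by the nonzero signs of $N_s$ at $u$. There are a unique integer matrix $G$ and a unique integer vector $e$ with*
$$B(s')=GB(s),\qquad c(s')-c(s)=B(s)^\top e .$$
*If $u\ne0$, then $r(s')<r(s)$.*

*Proof.* Substituting further neurons in (1) adds only integer combinations of the vectors $a_v(s)$ to the coefficients of $x$. Thus $a_v(s')$ and $c(s')-c(s)$ lie in $\Lambda(s)$, which gives $G$ and $e$. They are unique because the rows of $B(s)$ are independent.

Choose $x'$ with $B(s)x'=u$, and evaluate the system (1) at $x'$. The substitutions leading from $s$ to $s'$ are valid there, and every neuron that stays open has pre-activation 0. Hence $a_v(s')\cdot x'=0$ for all these neurons, so $Gu=B(s')x'=0$. The $r(s')$ rows of $G$ are independent, and the last claim follows. ∎

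All these objects are computed in polynomial time from $N$, $s$ and $s'$ alone. In particular, their bit lengths do not grow when the step is repeated.

### 4.3 Tolerating Imprecise Answers

We combine the two lemmas into a discrete algorithm, the *controller*, which sees only the answers to its tests. It works in $D$ stages, starting from $s_1=\emptyset$. In stage $i$ it runs Lemma 3 on $N_{s_i}$, padded with zero vectors to exactly $q$ tests. It extends $s_i$ to $s_{i+1}$ by the nonzero signs found, and outputs the $G$ and $e$ of Lemma 4.

Call an execution *honest* if, in each stage, the answers are the true signs at some point. Honest executions take polynomial time. Fix an integer $W\ge1$ of polynomial bit length that bounds, in absolute value:

- the entries of $B(\emptyset)$;
- all integers output in honest executions, including the entries of test vectors;
- the coefficients of the pre-activations and output of every $N_s$, under every choice of phases.

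We make the controller total by letting it output zeros whenever it exceeds its time bound, or would produce a malformed output or an entry exceeding $W$.

Put $\Delta=(DW)^{D+1}$, which is at least $D\cdot D!\,W^D$. For a *threshold* $\beta\in(0,1]$, put $\alpha=\beta/(8W\Delta^2)$.

> **Algorithm 1: Evaluate$(x,\beta)$**
>
> 1. $y\leftarrow B(\emptyset)x$ and $\mathit{out}\leftarrow c(\emptyset)\cdot x$.
> 2. For stages $i=1,\dots,D$:
>    - $t\leftarrow\|y\|_1$.
>    - Repeat $q$ times: obtain a test vector $g$ from the controller, and set $z\leftarrow g\cdot y$. Answer $0$ if $|z|\le\beta t$, and the sign of $z$ otherwise.
>    - Obtain $G$ and $e$. Set $\mathit{out}\leftarrow\mathit{out}+e\cdot y$, and then $y\leftarrow Gy$.
> 3. Return $\mathit{out}$.

We write $t_i$ for the *scale* $t$ of stage $i$. In every execution, $t_{i+1}\le DWt_i$.

A test is *faulty* if $2\alpha t<|z|\le\beta t$. It is *sharp* if $|z|\le\alpha t$ or $|z|\ge2\beta t$. A sharp test is never faulty.

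**Lemma 5.** *If no test is faulty, Algorithm 1 returns $N(x)$. If the first faulty test occurs in stage $i$, it returns at most $N(x)+\Delta t_i$.*

*Proof.* We claim that if no test before stage $i$ is faulty, then at the start of that stage the execution is honest, $s_i$ agrees with $x$, $y=B(s_i)x$, and $\mathit{out}=c(s_i)\cdot x$. This holds for $i=1$. Assume it for $i$, and suppose that stage $i$ has no faulty test.

If $y=0$, all answers are the true signs at $0$, and nothing changes. So let $t>0$.

The vectors answered by 0 satisfy $|g\cdot y|\le2\alpha t$. Apply Cramer's rule to a maximal nonsingular submatrix of these vectors. This gives a point $u$, orthogonal to all of them, with
$$\|y-u\|_1\le2\alpha\Delta t<t .$$
In particular $u\ne0$. Between $y$ and $u$, each test value and each pre-activation of $N_{s_i}$ changes by at most
$$2\alpha\Delta Wt=\beta t/(4\Delta). \tag{3}$$
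Every nonzero answer is therefore also correct at $u$, where $|g\cdot u|\ge\beta t/2$. So the stage is honest, and the controller finds the signs of $N_{s_i}$ at $u$.

We must show that the nonzero signs it finds are also correct at $y$. Let $\Pi$ be the polyhedron of points $u'$ with $g\cdot u'=0$, $g\cdot u'\ge1$ or $g\cdot u'\le-1$, according to the answer given for each $g$. It contains $2u/(\beta t)$. All its points produce the same answers, so by Lemma 3 they give the same signs to all neurons.

Let $v$ have a nonzero sign at $u$. On $\Pi$, the function $|z_v|$ is a positive linear form with integer coefficients. Its minimum is attained at a basic solution, so it is a positive integer divided by a subdeterminant of the test vectors. The minimum is thus at least $1/\Delta$. By homogeneity, $|z_v(u)|\ge\beta t/(2\Delta)$. By (3), $v$ has the same sign at $y$.

Hence $s_{i+1}$ agrees with $x$, and Lemma 4 gives the rest of the claim. That lemma also shows that the rank drops in every such stage with $y\neq0$. If no test is faulty, the final $y$ is therefore zero or has no coordinates, and (2) gives $\mathit{out}=N(x)$.

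Finally, suppose that the first fault is in stage $i$. By (2), at the start of that stage $\mathit{out}\le N(x)+Wt_i$. The remaining stages add at most $W\sum_{j\ge i}t_j\le(DW)^Dt_i$. The total excess is at most $\Delta t_i$. ∎

### 4.4 Choosing the Thresholds

A single threshold need not work for all inputs. Moreover, different thresholds lead to different tests, so we cannot argue one test at a time. We use the fact that *all* bounded integer forms in $x$, taken together, have only $D$ orders of magnitude.

Put
$$\Gamma=(D\Delta)^{D+1},\qquad \Theta=16W\Delta^2D\Gamma^2,\qquad \beta_h=\Theta^{-h}\quad(h=0,\dots,D^2).$$
These numbers have polynomial bit length. Let $\alpha_h$ be the value of $\alpha$ for $\beta_h$.

**Lemma 6.** *For every $x\in\mathbb R^D$ there is an $h$ such that all tests of Evaluate$(x,\beta_h)$ are sharp.*

*Proof.* Let $\mathcal F$ be the set of nonzero integer vectors with entries at most $\Delta$ in absolute value. Choose $b_1,\dots,b_D\in\mathcal F$ greedily: $b_j$ minimizes $m_j=|b_j\cdot x|$ among the vectors outside the span of $b_1,\dots,b_{j-1}$. Then $m_1\le\dots\le m_D$.

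Given $b\in\mathcal F$, let $j$ be least with $b\in\operatorname{span}(b_1,\dots,b_j)$. The greedy choice gives $|b\cdot x|\ge m_j$. By Cramer's rule, the coefficients of $b$ in this basis are at most $D!\,\Delta^D$ in absolute value. Therefore
$$m_j\le|b\cdot x|\le\Gamma m_j .$$

In any execution, each test value $z$ and each coordinate of the current $y$ is either zero or of the form $b\cdot x$ with $b\in\mathcal F$. So if $z\ne0$, then for some $j,k$ with $m_j,m_k>0$,
$$\frac{|z|}{t}\in\Big[\frac{m_j}{D\Gamma m_k},\ \frac{\Gamma m_j}{m_k}\Big].$$
There are at most $D^2$ such intervals. They depend only on $x$, and the endpoints of each have ratio $D\Gamma^2$.

A test with threshold $\beta_h$ fails to be sharp only if $|z|/t$ lies in the window $(\alpha_h,2\beta_h)$. Since $\alpha_h/(2\beta_{h+1})=D\Gamma^2$, no interval meets two windows. One of the $D^2+1$ windows therefore meets none. ∎

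## 5 Building the Network

We now implement Algorithm 1, for a fixed threshold, as a min–max circuit. Vectors are padded with zeros to length $D$.

Each signal has a *target*, determined by the execution of the algorithm on $x$. A number $z$ is represented by two signals, with targets $z$ and $-z$. A bit $b$ in a stage of scale $t$ is represented by two signals, with targets $bt$ and $\bar bt$, where $\bar b=1-b$. Below we name signals by their targets. The initial values of $\pm y$ and $\mathit{out}$ are linear in $x$, so they are available directly.

**The scale.** We compute
$$t=\sum_j\max(y_j,-y_j),\qquad -t=\sum_j\min(y_j,-y_j).$$
This uses $D$ max gates per stage.

**Boolean operations.** Constant bits use the signals $t$ and $0$. Negation swaps the two signals of a bit. The conjunction of $b$ and $b'$ is represented by
$$\min(bt,\,b't)\qquad\text{and}\qquad\min(\bar bt+\bar b't,\;t).$$
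Each output of the controller is a polynomial-time function of the earlier answers. It is therefore computed by a Boolean circuit that we can construct in polynomial time. So the entire controller needs no max gates.

**Multiplication.** Since $|y_j|\le t$, for any bit $b$ we have
$$by_j=\min(bt,\;y_j+\bar bt),\qquad -by_j=\min(bt,\;-y_j+\bar bt).$$
Write each integer output by the controller as a difference of two binary numbers. Then $\pm g\cdot y$, $\pm Gy$ and $e\cdot y$ are nonnegative combinations of such products. No max gates are needed.

**Changing scale.** At the start of stage $i+1$, we convert each earlier answer bit by
$$bt_{i+1}=\min(DW\cdot bt_i,\;t_{i+1}),$$
and likewise for $\bar b$.

**Tests.** For a test value $z$, we use three max gates to compute
$$\pi_{\pm}=\min\big(t,\ \max(0,\ \pm z/\beta-t)\big),$$
$$\pi_0=\min\big(t,\ \max(0,\ 2t+\min(z,-z)/\alpha)\big).$$
The bit stating that the answer is $a\in\{-,0,+\}$ is represented by $\pi_a$ and by the sum of the other two signals.

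Suppose that $\pm z$ and $\pm t$ are at their targets, and that the algorithm answers $a$. The formulas give:

- $\pi_a\le t$, and the other two signals are 0;
- $\pi_a=t$ if the test is sharp;
- $\pi_a=0$ if the test is faulty.

The *penalty* of the test is the signal $\pi_++\pi_0+\pi_-+(-t)$. The output of the circuit is
$$F_\beta=\mathit{out}+\Delta\cdot(\text{sum of all penalties}).$$

When a test is not sharp, the two signals of a number may become inconsistent. Monotonicity ensures that all resulting errors have the same direction.

**Lemma 7.** *For every $x$ we have $F_\beta(x)\le N(x)$. Equality holds if all tests of Evaluate$(x,\beta)$ are sharp.*

*Proof.* When its inputs are at their targets, each gadget above returns its targets. The only exception is a test that is not sharp, which may return less. All gadgets are monotone. By induction, every signal representing a number or a bit is at most its target, with equality if all tests are sharp.

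It follows that every penalty is at most 0, and that the penalty of a faulty test in stage $i$ is at most $-t_i$. Both cases of Lemma 5 now give $F_\beta(x)\le N(x)$. If all tests are sharp, then the penalties vanish and the signal $\mathit{out}$ equals $N(x)$. ∎

*Proof of Theorem 1.* By Lemmas 6 and 7, for every $x$,
$$N(x)=\max_{0\le h\le D^2}F_{\beta_h}(x).$$
The right-hand side is a min–max circuit that can be built in polynomial time. Its number of max gates is
$$(D^2+1)\cdot D\,(D+3q)+D^2=O\Big(D^5\log D\cdot\sum_\ell\log(2n_\ell)\Big).$$
Set the extra input to 1, undo the scaling of the output, and apply Lemma 2. ∎

## 6 Optimality

Let $X$ be $\mathbb R^d$ or a full-dimensional box. Let $f:X\to\mathbb R$ be continuous and piecewise linear, with rational coefficients. Its *pieces* are the distinct affine functions $f_1,\dots,f_p$ that coincide with $f$ on some open set. Let $\nu(f)$ be the least number of `inc` neurons in a classified network, of any size, that equals $f$ on $X$.

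Proving upper bounds on $f$ involves $\nu(f)$, and proving lower bounds involves $\nu(-f)$. In fixed dimension, their sum is determined by $p$ up to a constant factor.

**Theorem 2.** *Every such $f$ satisfies*
$$\log p\ \le\ \nu(f)+\nu(-f)\ \le\ O(D^5\log D\cdot\log 2p).$$
*If $f$ is convex, then $\nu(-f)=0$, so both bounds hold for $\nu(f)$.*

*Proof.* For the upper bound we use a standard convex decomposition [16]. Let
$$\psi=\sum_{i<j}\sigma(f_i-f_j).$$
The function $f$ is affine on each cell of the arrangement of the hyperplanes $f_i=f_j$.

Follow a generic line across a wall where $f$ changes from $f_i$ to $f_j$. The slope of $f$ changes by plus or minus the slope of $f_i-f_j$. The slope of $\psi$ increases by at least the absolute value of that amount. Hence $f-\psi$ and $-f-\psi$ are concave on generic lines in $X$, and by continuity on all of $X$.

A concave piecewise-linear function is a minimum of affine functions, and needs no max gates. So $f$ and $-f$ each need no more max gates than $\psi$. Apply Theorem 1 to $\psi$, which has one hidden layer of fewer than $p^2$ neurons. The same remark about concave functions proves the last sentence of the theorem.

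For the lower bound, take a classified network for $f$, and restrict the polyhedra $H_\phi$ of Lemma 1 to $X$. We use the following fact.

> $(*)$ If $f=f_j$ on a ball where the phase pattern $\phi$ holds, then $\eta\le f_j(x)$ for all $(x,\eta)\in H_\phi$.

Indeed, join a violating point by a segment to the point of the graph of $f$ above the center of the ball. The segment lies in $H_\phi$, yet near the center it passes above the graph. This contradicts Lemma 1.

Now take networks for both $f$ and $-f$. For each piece, choose a ball on which $f$ equals that piece and all neurons of both networks have constant signs. Suppose that the balls of $f_i$ and $f_j$ have the same pair of phase patterns. Applying $(*)$ to both networks gives $f_i\le f_j$ and $-f_i\le-f_j$ on the ball of $f_i$. So $i=j$, and therefore $p\le2^{\nu(f)+\nu(-f)}$. ∎

Depth does not appear in Theorem 2. For fixed $d$, any network with polynomially many pieces needs only logarithmically many `inc` neurons in total. Hanin and Rolnick give evidence that polynomially many pieces is the typical case [10].

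We next show that the dependence on width and depth in Theorem 1 is optimal. We also show that some factor linear in $d$ is needed in both theorems.

**Theorem 3.**

*(a) For $n\ge2d$ and $L\ge1$, some network with $d$ inputs and $L$ hidden layers of width at most $n$ computes a function $f$ on $[0,1]^d$ with*
$$\nu(f)\ge d\,\big(L\log\lfloor n/d\rfloor-1\big).$$

*(b) For $p\ge d\ge3$, some convex function $f$ on $\mathbb R^d$ with $p$ pieces has*
$$\nu(f)\ge\log_3\binom{p}{\lfloor(d-1)/2\rfloor}.$$

*Proof.* (a) We combine the folding construction of [21] with the midpoint argument of [18]. Let $m=\lfloor n/d\rfloor$. On $[0,1]$, the function $\xi\mapsto\operatorname{dist}(m\xi,2\mathbb Z)$ is a linear combination of $m$ ReLUs. Composing it $L$ times in each coordinate gives a network for
$$f(x)=\sum_i\operatorname{dist}(m^Lx_i,2\mathbb Z).$$
This function attains its maximum $d$ at finitely many points, and there are at least $(m^L/2)^d$ of them. A convex set below the graph contains at most one of the corresponding points of the graph. Lemma 1 gives $2^{\nu(f)}\ge(m^L/2)^d$.

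(b) Let $f=\max_{1\le j\le p}f_j$, where $f_j(x)=-\sum_{i=1}^dx_i\,j^{i-1}$. Take a nonempty set $J\subseteq\{1,\dots,p\}$ of size at most $(d-1)/2$, and let $x$ be the coefficient vector of the polynomial $\prod_{j\in J}(\xi-j)^2$. Exactly the functions indexed by $J$ attain the maximum at $x$. Singletons show that every $f_j$ is a piece.

It suffices to show that, in any classified network for $f$, the signs of the `inc` neurons determine which pieces attain the maximum. With $k$ such neurons there are at most $3^k$ sign vectors.

Let $x$ and $x'$ have the same sign vector, and let $f_j(x)=f(x)$. The set where $f_j=f$ is convex and has nonempty interior, so it contains balls arbitrarily close to $x$. Choose one on which all signs are constant and the nonzero signs at $x$ are preserved. A phase pattern $\phi$ that holds on this ball also holds at $x$, and hence at $x'$. Thus $(x',f(x'))\in H_\phi$, and $(*)$ gives $f(x')\le f_j(x')$. So $f_j$ attains the maximum at $x'$ as well. ∎

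## 7 Related Work

The `inc`/`dec` classification was introduced in [6] to make neuron merging sound. Other abstractions use interval weights [22] or cluster neurons by their behavior [2]. Width-independent compression has recently been obtained for networks with analytic activations [25]. All of these change the function being computed.

Existing lossless methods either need special structure or save a constant factor. Stable neurons can be removed when they are present [23]. The recent SART encoding halves the binary variables of the final layer [26]. Zhang and Bölcskei characterize which ReLU networks are equivalent [27], but do not minimize the number of branching neurons. To our knowledge, Theorem 1 is the first lossless transformation of arbitrary networks that makes this number logarithmic in the width.

Mixed-integer formulations with logarithmically many binary variables are well known [24]. Their size grows with the number of regions, which can be exponential in the size of a network. They may also guess the correct region, whereas a network must compute its output continuously. Theorem 3(b) shows that this difference has a real cost, since $\lceil\log p\rceil$ guessed bits suffice to select one of $p$ pieces.

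Our proof uses several known ideas:

- Point location with $\mathrm{poly}(d)\log n$ tests goes back to Meiser [20]. Lemma 3 adapts the later approach of [11, 12], with a reweighting in the spirit of [3].
- Linear programs can simulate Boolean computation, as in the P-hardness of linear programming [4].
- Processing a vector one scale at a time is reminiscent of the method of Frank and Tardos [9].
- Combining shifted copies to remove transition zones is familiar from network approximation [17].

## 8 Conclusion

We have shown that making the number of branching neurons logarithmic in the width requires no loss of precision. In fixed input dimension, a network with $L$ layers of width $n$ needs $\Theta(L\log n)$ `inc` neurons in the worst case, and an equivalent network meeting this bound can be built in polynomial time. It is independent of the property being checked, and has no spurious counterexamples.

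Several questions remain. The true dependence on the dimension lies between $d$ and $d^5\log d$. For nonconvex functions, Theorem 2 characterizes $\nu(f)+\nu(-f)$ but not $\nu(f)$ alone. Finally, our construction needs exact arithmetic and many `dec` neurons, and we have not implemented it. It would be interesting to find small local rewrites that trade `inc` neurons for `dec` neurons cheaply enough to be used inside a verifier.

## References

1. B. Amos, L. Xu, J. Z. Kolter. Input Convex Neural Networks. *ICML*, 2017.
2. P. Ashok, V. Hashemi, J. Křetínský, S. Mohr. DeepAbstract: Neural Network Abstraction for Accelerating Verification. *ATVA*, 2020.
3. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform Sampling for Matrix Approximation. *ITCS*, 2015.
4. D. Dobkin, R. Lipton, S. Reiss. Linear Programming Is Log-Space Hard for P. *Information Processing Letters* 8, 1979.
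5. J. Edmonds. Minimum Partition of a Matroid into Independent Subsets. *J. Res. Nat. Bur. Standards* 69B, 1965.
6. Y. Y. Elboher, J. Gottschlich, G. Katz. An Abstraction-Based Framework for Neural Network Verification. *CAV*, 2020.
7. M. Fischer. The Complexity of Negation-Limited Networks: A Brief Survey. *Automata Theory and Formal Languages*, LNCS 33, 1975.
8. J. Forster. A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity. *JCSS* 65, 2002.
9. A. Frank, É. Tardos. An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization. *Combinatorica* 7, 1987.
10. B. Hanin, D. Rolnick. Deep ReLU Networks Have Surprisingly Few Activation Patterns. *NeurIPS*, 2019.
11. M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Point Location and Active Learning: Learning Partitions Almost Optimally. *FOCS*, 2020.
12. D. Kane, S. Lovett, S. Moran. Generalized Comparison Trees for Point-Location Problems. *ICALP*, 2018.
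13. R. Kannan, A. Bachem. Polynomial Algorithms for Computing the Smith and Hermite Normal Forms of an Integer Matrix. *SIAM J. Computing* 8, 1979.
14. G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An Efficient SMT Solver for Verifying Deep Neural Networks. *CAV*, 2017.
15. G. Katz et al. The Marabou Framework for Verification and Analysis of Deep Neural Networks. *CAV*, 2019.
16. A. Kripfganz, R. Schulze. Piecewise Affine Functions as a Difference of Two Convex Functions. *Optimization* 18, 1987.
17. J. Lu, Z. Shen, H. Yang, S. Zhang. Deep Network Approximation for Smooth Functions. *SIAM J. Math. Analysis* 53, 2021.
18. M. Lubin, J. P. Vielma, I. Zadik. Mixed-Integer Convex Representability. *Mathematics of Operations Research* 47, 2022.
19. A. A. Markov. On the Inversion Complexity of a System of Functions. *JACM* 5, 1958.
20. S. Meiser. Point Location in Arrangements of Hyperplanes. *Information and Computation* 106, 1993.
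21. G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the Number of Linear Regions of Deep Neural Networks. *NIPS*, 2014.
22. P. Prabhakar, Z. Rahimi Afzal. Abstraction Based Output Range Analysis for Neural Networks. *NeurIPS*, 2019.
23. T. Serra, A. Kumar, S. Ramalingam. Lossless Compression of Deep Neural Networks. *CPAIOR*, 2020.
24. J. P. Vielma, G. Nemhauser. Modeling Disjunctive Constraints with a Logarithmic Number of Binary Variables and Constraints. *Mathematical Programming* 128, 2011.
25. H.-Y. Wang, M. Wang, L. Ziyin. Width-Independent Compressibility of Deep Neural Networks. arXiv:2608.21752, 2026.
26. J. Xu, M. Zhang, B. Du. SART: Sign-Absolute Reformulation Theory for Binary Variable Reduction in Neural Network Verification. arXiv:2611.18657, 2026.
27. Y. Zhang, H. Bölcskei. Complete Identification of Deep ReLU Networks through Łukasiewicz Logic. arXiv:2602.00266, 2026.
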